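# Variable selection under unknown collinearity without exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $k$ relevant variables among $p$, when the covariates may be nearly collinear and the location of the collinearity is unknown. The structural assumption is that each covariate loads on at most $d$ well-conditioned latent factors. The factors, their loadings and the groups of covariates they affect are otherwise arbitrary. For every sample size $n\gtrsim k(d+\log p)$, we construct a convex programme with prediction error $O(\sigma^2k(d+\log p)/n)$, together with a tilted correlation that separates relevant from irrelevant variables. No lower bound on the eigenvalues of the design is needed. When $d$ is logarithmic and $p$ and the standardised coefficients are polynomial in $n$, the logarithm of the running time is $k^2/n+\sqrt k$ up to logarithmic factors, compared with $k$ for exhaustive search. A lower bound against low-degree polynomials matches this exponent whenever $k\ge n^{2/3}$.

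**Keywords:** variable selection, collinearity, tilted correlation, computational–statistical trade-off

## 1 Introduction

Consider the linear model
$$
\mathbf y=\mathbf X\beta+\epsilon, \tag{1}
$$
where $\mathbf y\in\mathbb R^n$, the design $\mathbf X=(X_1,\dots,X_p)$ has $p\ge n$ columns, and $\mathcal S=\{j:\beta_j\ne0\}$ has at most $k$ elements. Best subset selection has prediction error of order $\sigma^2k\log p/n$ however the covariates are correlated, but it examines about $p^k$ models.

Faster methods restrict the correlations. This is true of the Lasso (Bickel et al., 2009), marginal screening (Fan and Lv, 2008) and forward regression (Wang, 2009). Cho and Fryzlewicz (2012) proposed to let the data decide how correlations should be removed. Their *tilted correlation* measures the contribution of $X_j$ after projecting out the variables whose sample correlation with $X_j$ exceeds a threshold. Their theory assumes bounded coefficients and excludes strong collinearity.

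Some nearly collinear designs are now known to be tractable. Kelner et al. (2021) treat Gaussian graphical models of small treewidth when the graph is known. Kelner et al. (2024) treat designs that become well conditioned after rescaling and removing a few directions. These results leave open the situation for which tilting was devised, in which dependence is widespread and its pattern is unknown.

We address that situation for designs in which each covariate depends on at most $d$ latent factors. A factor may affect any number of covariates, and the loadings may have any signs and magnitudes. Equivalently, the covariance matrix is within constant factors of a matrix $\Lambda^T\Lambda$, where $\Lambda$ has sparse columns. If $\Lambda$ were known, it could be used to precondition the Lasso. We show that one can attain the corresponding statistical accuracy, and select variables, without knowing or estimating $\Lambda$ or its support. The cost is
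$$
p^{\,O\left(k^2(d+\log p)/n\;+\;\sqrt k\,\log(nB)\right)},
$$
where $B$ bounds the standardised coefficients. Ill-conditioning enters only through $\log B$, and only in the running time. To our knowledge, no method with running time $p^{o(k)}$ and sample size polynomial in $k$, $d$ and $\log p$ was available for this class.

Section 2 defines the procedure and states its statistical properties. Section 3 applies it to variable selection, gives the computational lower bound and discusses related work. Section 4 concludes, and the proofs are in the Appendix.

## 2 Certified tilting: motivation, definition and properties

### 2.1 Notation and model description

The rows of $\sqrt n\,\mathbf X$ are independent copies of $x\sim\mathcal N_p(0,\Sigma)$. The noise $\epsilon\sim\mathcal N_n(0,n^{-1}\sigma^2\mathbf I)$ is independent of $\mathbf X$, with $\sigma>0$. We also use a second independent sample $(\mathbf y',\mathbf X',\epsilon')$ of size $n$, obtained by splitting the data. The matrix $\Sigma$ may be singular. We write
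$$
\tau_j^2=\operatorname{var}(x_j\mid x_l,\ l\ne j),
$$
and $C$ denotes an absolute constant that may change from line to line.

The procedure receives positive integers $k,d$ and numbers $\kappa,B\ge1$, which are the upper bounds in Section 2.3. From them it computes
$$
\rho=26\kappa\sqrt{\frac{k(d+\log p)}n},\qquad \ell=\lceil192\rho^2k\rceil,\qquad L=\lceil\sqrt k\,\log(80Bn)\rceil. \tag{2}
$$

### 2.2 Motivation and definition

Suppose that the $k$ relevant covariates form a ring,
$$
x_j=z_j-z_{j+1}+\delta z_j',\qquad \beta_j=(\delta\sqrt k)^{-1},
$$
with indices modulo $k$ and independent standard normal $z_j,z_j'$. Each is correlated with only two others. The signal $x^T\beta=k^{-1/2}\sum_jz_j'$ has variance one, but its covariance with each $x_j$ is $\delta/\sqrt k$. Any proper subset of the ring has smallest eigenvalue at least $4/k^2$, and so explains at most $\delta^2k^2/4$ of the signal.

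For $\delta=n^{-2}$, conditioning on part of the ring therefore reveals almost nothing. Moreover, the loadings that carry the signal lie far below any usable correlation threshold.

We accordingly give up on estimating the loadings. We search for a residual together with a *certificate* that it behaves like noise relative to some sparse system of factors. The certificate records only which sets of at most $L+2$ variables load on a common factor.

**Pieces.** Let the index $0$ stand for the signal. Let $\mathcal W$ be the real vector space whose basis consists of the symbols
$$
[I,l],\qquad l\in I\subset\{0,1,\dots,p\},\quad |I|\le L+2.
$$
The symbol $[I,l]$ represents the part of variable $l$ carried by factors that affect every variable in $I$. Thus $e_l=[\{l\},l]$ represents the whole of variable $l$.

A positive semidefinite form $M$ on $\mathcal W$ is *admissible* if $M([I,l],[I',l'])$ depends only on $(I\cup I',l,l')$. We write $\|w\|_M^2=M(w,w)$.

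**Thresholds.** A *block* is either $J=\{0\}$, with weight $m_J=k$, or a non-empty $J\subset\{1,\dots,p\}$ with $|J|\le\ell$, with weight $m_J=|J|$. Put
$$
\pi_J=18\kappa\sqrt{m_J(d+\log p)/n},\qquad \mathcal W_J=\operatorname{span}\{[I,l]:I\cap J\neq\emptyset\}.
$$
Given $M$, we call a symmetric bilinear form $F$ *small*, and a linear functional $f$ *$t$-small*, if respectively
$$
|F(w,w')|\le(\pi_J+\pi_{J'})\|w\|_M\|w'\|_M,\qquad |f(w)|\le\pi_J\sqrt t\,\|w\|_M \tag{3}
$$
for all blocks $J,J'$ and all $w\in\mathcal W_J$, $w'\in\mathcal W_{J'}$.

**Certificates.** For $r\in\mathbb R^n$ and $t\in\mathbb R$, define the symmetric matrix $G=(G_{jl})_{j,l=0}^p$ by
$$
G_{00}=\|\mathbf y\|_2^2-2\mathbf y^Tr+t,\qquad G_{0l}=(\mathbf y-r)^TX_l,\qquad G_{jl}=X_j^TX_l\quad(j,l\ge1).
$$
A *certificate* is a tuple $(r,t,M,F,f)$ satisfying the following conditions.

- **(C1)** $\|r\|_2^2\le t$, $M$ is admissible, $F$ is small and $f$ is $t$-small.
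- **(C2)** $G\succeq\big((M+F)(e_j,e_l)\big)_{j,l=0}^p$.
- **(C3)** $f(e_0)=\mathbf y^Tr-t$, and $f(e_l)=X_l^Tr$ for $l\ge1$.

The procedure has three steps.

**Step 1 (fit).** Maximise $t$ over all certificates. With $(\hat r,\hat t)$ taken from a maximiser, set $\hat\mu=\mathbf y-\hat r$. Call a certificate *near-optimal* if $t\ge(1-20\rho^2)\hat t$.

**Step 2 (prediction at new points).** Find a near-optimal certificate, a small form $F'$ and a vector $\hat\mu'\in\mathbb R^n$ such that
$$
(\hat\mu',\mathbf X')^T(\hat\mu',\mathbf X')\preceq\big((\kappa M+F')(e_j,e_l)\big)_{j,l=0}^p. \tag{4}
$$

**Step 3 (tilting).** For each $j$, minimise $s$ over near-optimal certificates, $s$-small functionals $f'$ and vectors $X_j^*\in\mathbb R^n$, subject to
$$
\|X_j^*\|_2^2\le s,\qquad f'(e_l)=X_j^{*T}X_l'-\mathbb 1\{l=j\}\quad(l\ge1). \tag{5}
$$
Denote the minimum by $s_j$. The *certified tilted correlation* is
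$$
c_j^*=X_j^{*T}\mathbf y'-f'(e_0).
$$
If Step 2 is infeasible we set $\hat\mu'=0$. If Step 3 is infeasible we set $s_j=\infty$ and $c_j^*=0$. None of the optimisations uses $\mathbf y'$.

Ordinary tilting aims to make the bias of $X_j^{*T}\mathbf y'$ negligible. Here that bias may be large. It need only be predictable from the first sample, and $f'(e_0)$ is the prediction.

All three steps are semidefinite programmes. With subscripts denoting restriction to $\mathcal W_J$ and $\mathcal W_{J'}$, and with $\pi=\pi_J+\pi_{J'}$, conditions (3) read
$$
\begin{pmatrix}\pi M_{JJ}&F_{JJ'}\\F_{J'J}&\pi M_{J'J'}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\pi_J^2t&f_J^T\\f_J&M_{JJ}\end{pmatrix}\succeq0.
$$
The quadratic constraints in (C1), (4) and (5) become linear matrix inequalities by Schur complements. Since $\dim\mathcal W=p^{O(L)}$ and there are $p^{O(\ell)}$ blocks, each programme has size $p^{O(L+\ell)}$.

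### 2.3 Properties of the procedure

We make the following assumptions.

- **(A1)** $|\mathcal S|\le k$.
- **(A2)** $x=\Lambda^Tz$, where $z\sim\mathcal N_q(0,R)$, $\mathbf I\preceq R\preceq\kappa\mathbf I$, and each column $\Lambda_j$ of the $q\times p$ matrix $\Lambda$ has at most $d$ non-zero entries.
- **(A3)** $\sum_j|\beta_j|\Sigma_{jj}^{1/2}\le B\sigma$.
- **(A4)** $p\ge n$ and $192\rho^2\le1$.

In (A2), $q$, $R$ and $\Lambda$ are unknown. The constant $\kappa$ refers to the factors and equals one when they are independent. It does not restrict the condition number of $\Sigma$.

Assumption (A3) serves only to choose $L$. Taking $B$ to be any fixed power of $n$ gives $L=O(\sqrt k\log n)$, which covers the ring example with $\delta=n^{-2}$ and $\sigma=1$. Assumption (A4) says that $n$ is at least a constant multiple of $\kappa^2k(d+\log p)$.

**Theorem 1.** *Under (A1)–(A4), with probability at least $1-p^{-5}$,*
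$$
\max\left\{\|\hat\mu-\mathbf X\beta\|_2^2,\ \|\hat\mu'-\mathbf X'\beta\|_2^2\right\}\le C\kappa^3\sigma^2\,\frac{k(d+\log p)}n .
$$
*The programmes defining $\hat\mu$, $\hat\mu'$ and $c_1^*,\dots,c_p^*$ have size at most $p^{CD}$, where*
$$
D=\kappa^2\,\frac{k^2(d+\log p)}n+\sqrt k\,\log(nB). \tag{6}
$$

For fixed $\kappa$, $d=O(\log p)$ and $p\ge k^2$, this is the rate of best subset selection. It is minimax optimal already for $\Sigma=\mathbf I$ (Raskutti et al., 2011).

**Theorem 2.** *Let $\xi=8\sqrt{\log p/n}+28\rho^2$. Under (A1)–(A4), with probability at least $1-p^{-5}$, the following hold simultaneously for all $j$:*
$$
|c_j^*-\beta_j|\le\xi\sqrt{s_j\hat t},\qquad\text{and}\qquad \sqrt{s_j\hat t}\le\frac{5\sigma}{2\tau_j}\ \text{ if }\tau_j>0 .
$$

The first bound is computable from the data. The factor $1/\tau_j$ in the second is the one that least squares incurs when $n\gg p$.

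We next give three scenarios in which (A2) holds. The procedure is the same in each, and it is not told the graph or the groups.

#### 2.3.1 Scenario 1: overlapping factors

Any factor model in which each covariate loads on at most $d$ independent factors, counting its idiosyncratic term, satisfies (A2) with $\kappa=1$. Examples are nested or crossed random effects, moving averages on an arbitrary network, and acyclic linear structural equation models in which each variable has fewer than $d$ ancestors. A covariance matrix with condition number $\kappa$ is the case $d=1$.

#### 2.3.2 Scenario 2: sparse correlation

Suppose that the graph of non-zero correlations has degree at most $g$ and treewidth less than $w$. Then (A2) holds with $\kappa=1$ and $d\le(g+1)w(1+\log_2p)$; see Appendix E. This includes every banded covariance matrix under an unknown ordering of the variables. The non-zero correlations may be too small to detect.

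#### 2.3.3 Scenario 3: sparse conditional dependence

Suppose that $x$ is a subvector of a Gaussian graphical model on $p'$ nodes with treewidth less than $w$. The sparse Cholesky factorisation of Kelner et al. (2021) gives (A2) with $\kappa=1$ and $d=O(w\log p')$.

The scenarios can be combined. Adding independent designs adds their values of $d$. Forming new covariates as linear combinations of at most $m$ old ones multiplies $d$ by at most $m$.

## 3 Application of certified tilting

### 3.1 Final model selection

Define $\hat{\mathcal S}=\{j:|c_j^*|>\xi(s_j\hat t)^{1/2}\}$. Theorem 2 and the triangle inequality give the following.

**Corollary 1.** *Under (A1)–(A4), with probability at least $1-p^{-5}$,*
$$
\{j:|\beta_j|\tau_j>5\sigma\xi\}\subset\hat{\mathcal S}\subset\mathcal S .
$$
*In particular, $\hat{\mathcal S}=\mathcal S$ with this probability if $\min_{j\in\mathcal S}|\beta_j|\tau_j>5\sigma\xi$.*

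For fixed $\kappa$, $\xi$ has order $\sqrt{\log p/n}+k(d+\log p)/n$. The first term is necessary even for independent covariates (Wainwright, 2009). The separation holds over all $p$ variables, with no condition on how their neighbourhoods overlap.

### 3.2 Computational cost

Let $k=n^\gamma$ with $0<\gamma<1$. Suppose that $\kappa$ is fixed, $d=O(\log n)$, and $p$ and $B$ are polynomial in $n$. Exhaustive search costs $\exp(n^{\gamma+o(1)})$, whereas (6) gives
$$
\exp\left(n^{\max(2\gamma-1,\ \gamma/2)+o(1)}\right). \tag{7}
$$
The next result concerns the exponent $2\gamma-1$. Let $\mathbb Q$ be the law of $(\mathbf y,\mathbf X)$ when $\Sigma=\mathbf I$, $\beta=0$ and $\sigma=1$.

**Theorem 3.** *Let $k\le n$ and $p\ge k^2$. There is a mixture $\mathbb P$ of models (1) with the following properties.*

1. *Every component satisfies (A1)–(A3) with $\kappa=1$, $d=1+\lceil\log_2k\rceil$ and $B=k$.*
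2. *Every component has $|\mathcal S|=k$, $1/2\le\sigma^2\le2/3$ and $|\beta_j|\tau_j\ge\sigma/3$ for all $j\in\mathcal S$.*
3. *Every polynomial $\varphi(\mathbf y,\mathbf X)$ of degree at most $k^2/(2n)$ satisfies*
$$
|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le13\,\frac{\sqrt n}k\,\sqrt{\operatorname{var}_{\mathbb Q}\varphi}.
$$

A consistent selector distinguishes $\mathbb P$ from $\mathbb Q$ by checking whether $\hat{\mathcal S}$ is empty. A consistent fit does so through $\|\mathbf y-\hat\mu\|_2^2$. The low-degree conjecture (Hopkins, 2018), applied to this pair, then says that either task needs time $\exp(n^{2\gamma-1-o(1)})$ when $\gamma>1/2$. Subject to that conjecture, **the exponent in (7) is optimal for every $\gamma\in[2/3,1)$**. Theorem 3 itself is unconditional.

### 3.3 Relation to existing literature

Table 1 compares guarantees for unknown $\Sigma$, with $\kappa$ fixed.

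**Table 1.** Guarantees for sparse regression with a Gaussian design.

| Method | Designs | Structure supplied | Sample size | Time |
|---|---|---|---|---|
| Best subset | all | none | $k\log p$ | $p^{O(k)}$ |
| Lasso | well conditioned | none | $k\log p$ | polynomial |
| Kelner et al. (2021) | graphical model, treewidth $w$ | the graph | $kw\log^3p$ | polynomial |
| Kelner et al. (2024) | rescalable, e.g. diagonal plus rank $h$ | none | $(k^2+h)\log p$ | polynomial |
| This paper | (A2) | none | $k(d+\log p)$ | $p^{O(D)}$ |

For arbitrary $\Sigma$ and fixed $k$, Kelner et al. (2023) reduce the cost of exhaustive search to about $p^{k-\Omega(1/k)}$. For covariance matrices with $g$ non-zero entries per row, Kelner et al. (2021) obtain time roughly $g^k\operatorname{poly}(p)$. We do not claim that every such matrix satisfies (A2) with small $d$. Chandrasekaran et al. (2025) allow arbitrary designs but draw $\mathcal S$ at random, whereas our $\mathcal S$ may be aligned with the collinearity.

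Several of our ingredients have earlier sources.

- Admissible forms are moment matrices in the sense of Lasserre (2001). Relaxing a latent structure without recovering it is familiar from robust estimation (Kothari et al., 2018).
- The use of Chebyshev polynomials of degree about $\sqrt k$ comes from approximate inclusion–exclusion (Linial and Nisan, 1990).
- Checking blocks of size about $k^2/n$ is the device used to certify restricted isometry by Koiran and Zouzias (2014) and Ding et al. (2021).
- Step 3 is related to the score vectors of Zhang and Zhang (2014) and Javanmard and Montanari (2014).
- Theorem 3 uses the negatively spiked model and a known type of low-degree calculation (Bandeira et al., 2020; Ding et al., 2021). Buhai et al. (2024) and Kelner et al. (2024) linked that model to regression. We add the observation that it satisfies (A2) with logarithmic $d$.

The main new step is Lemma 1 in Appendix A. It splits a sparse combination of covariates into local pieces without undoing the cancellations within it.

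## 4 Conclusions

We summarise the contributions and their limits.

- For all designs with sparse loadings, prediction and variable selection are possible without knowledge of the dependence pattern and without a lower bound on the eigenvalues of $\Sigma$.
- In the setting of Section 3.2, the cost is subexponential in $k$ for every $\gamma<1$. Its exponent matches the low-degree lower bound for $\gamma\ge2/3$.
- We do not know whether the term $\sqrt k$ in (6) is necessary. In particular, polynomial time for $k\ll\sqrt n$ remains open.
- The result is theoretical. The programmes are too large for routine use, and the constants have not been optimised.

## Appendix A. Two deterministic lemmas

Throughout, (A1) and (A4) are in force. Put $\eta=1/(40Bn)$ and $T=\mathcal S\cup\{0\}$. With $v_0=1$ and $v_l=-\beta_l$ for $l\ge1$, define
$$
v=\sum_{l\in T}v_le_l,\qquad \zeta=\eta\sum_{l\in T}|v_l|\,\|e_l\|_M,\qquad A=\|v\|_M+2\zeta .
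$$
Partition $T$ into blocks $J_0=\{0\},J_1,\dots,J_b$ with $b\le\lceil k/\ell\rceil$. By (A4) we have $\ell\le k$, so (2) gives
$$
b+1\le\frac{3k}\ell\le\frac1{64\rho^2},\qquad \sum_{a=0}^b\pi_{J_a}^2\le648\kappa^2\frac{k(d+\log p)}n\le\rho^2. \tag{8}
$$
Every block $J$ also satisfies $\pi_J\le\rho\le1/8$.

**Lemma 1.** *For every admissible $M$ there are $w_a\in\mathcal W_{J_a}$ such that $v=\sum_aw_a$ and $\sum_a\|w_a\|_M^2\le A^2$.*

*Proof.* Say that $w$ has order $m$ if it involves only symbols with $|I|\le m$. On vectors of order $L+1$, define linear maps by $E_j[I,l]=[I\cup\{j\},l]$. For such vectors, admissibility gives
$$
M(E_jw,w')=M(w,E_jw')=M(E_jw,E_jw').
$$
Hence $\|w\|_M^2=\|E_jw\|_M^2+\|w-E_jw\|_M^2$, and
$$
0\le M(w,E_jw)=\|E_jw\|_M^2\le\|w\|_M^2. \tag{9}
$$
For $w$ of order $L$, admissibility also gives
$$
M(E_iw,E_jw)=\|E_iE_jw\|_M^2\ge0. \tag{10}
$$
Put $N_a=\sum_{j\in J_a}E_j$ and $N=\sum_aN_a$.

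*Step 1.* Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and set
$$
P(u)=\frac{\mathsf T_L\big((k+2-2u)/k\big)}{\mathsf T_L(1+2/k)}.
$$
Then $P(0)=1$. Since $\mathsf T_L(1+2/k)\ge\frac12(1+2/\sqrt k)^L\ge\frac12e^{L/\sqrt k}$, we have $|P|\le\eta$ on $[1,k+1]$.

*Step 2.* We show that
$$
\|P(N)e_l\|_M\le\eta\|e_l\|_M\qquad(l\in T). \tag{11}
$$
Let $\mathcal K=\operatorname{span}\{N^ie_l:0\le i\le L\}$. Every $w\in\mathcal K$ has order $L+1$ and satisfies $E_lw=w$. By (9),
$$
\|w\|_M^2\le M(w,Nw)\le(k+1)\|w\|_M^2 .
$$
Let $\bar{\mathcal K}$ be the Euclidean space obtained from $\mathcal K$ by factoring out the vectors of zero seminorm. The symmetric form $M(w,Nw')$ descends to $\bar{\mathcal K}$. There it is represented by a self-adjoint operator $\bar N$ with spectrum in $[1,k+1]$.

If $w$ and $Nw$ both lie in $\mathcal K$, then $\bar Nw=Nw$ in $\bar{\mathcal K}$. By induction $\bar N^ie_l=N^ie_l$ for $i\le L$. Thus $P(N)e_l=P(\bar N)e_l$, and (11) follows from the spectral theorem.

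*Step 3.* Let $Q(u)=(1-P(u))/u$, which is a polynomial of degree $L-1$. The vector $\bar v=Q(N)v$ has order $L$. Define
$$
w_a=N_a\bar v+\sum_{l\in J_a}v_lP(N)e_l .
$$
Both terms belong to $\mathcal W_{J_a}$, and $\sum_aw_a=NQ(N)v+P(N)v=v$. By (10) and (11),
$$
\sum_a\|N_a\bar v\|_M^2\le\|N\bar v\|_M^2=\|v-P(N)v\|_M^2\le(\|v\|_M+\zeta)^2 .
$$
By (11), the seminorms of the second terms sum to at most $\zeta$. Minkowski's inequality completes the proof. $\square$

For a certificate, put
$$
\nu=\|\epsilon\|_2,\qquad h=\sum_j|\beta_j|\,\|X_j\|_2,\qquad \Delta^2=\sum_{j,l\in T}v_jv_lG_{jl}=\|\epsilon-r\|_2^2+t-\|r\|_2^2 .
$$
By (C3), $f(v)=\epsilon^Tr-t$. Therefore
$$
\nu^2=t+2f(v)+\Delta^2. \tag{12}
$$

**Lemma 2.** *For every certificate, every small $F'$ and every $s$-small $f'$,*
$$
|f'(v)|\le\rho\sqrt s\,A,\qquad |F'(v,v)|\le A^2/4,\qquad A\le3\Delta+10\eta h .
$$

*Proof.* The first bound follows from Lemma 1, (3), (8) and the Cauchy–Schwarz inequality. In the same way,
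$$
|F'(v,v)|\le2\Big(\sum_a\pi_{J_a}\|w_a\|_M\Big)\Big(\sum_a\|w_a\|_M\Big)\le2\rho\sqrt{b+1}\,A^2\le A^2/4 .
$$
Applying this to $F$ in (C2) gives $\|v\|_M^2\le\Delta^2+A^2/4$. Hence $A-2\zeta\le\Delta+A/2$, that is, $A\le2\Delta+4\zeta$.

The diagonal of (C2), together with (3), gives $\|e_l\|_M^2\le\frac43G_{ll}$ for all $l$. The matrix $G$ is the Gram matrix of $(\mathbf y-r,\mathbf X)$ with $t-\|r\|_2^2\ge0$ added to $G_{00}$, so it is positive semidefinite. The triangle inequality for its seminorm gives $G_{00}^{1/2}\le\Delta+h$. Consequently
$$
4\zeta\le4\sqrt{4/3}\,\eta(\Delta+2h)\le\Delta+10\eta h.\qquad\square
$$

**Existence of optimisers.** The zero tuple is a certificate. Every certificate satisfies
$$
\|\mathbf y\|_2^2=t+2f(e_0)+G_{00}\ge(t+G_{00})/2,
$$
because $|f(e_0)|\le\rho(4tG_{00}/3)^{1/2}$. By (9), $\|[I,l]\|_M\le\|e_l\|_M$, and (3) then bounds $F$ and $f$. The set of certificates is therefore compact. The optima in Steps 1 and 3 are attained whenever the programmes are feasible.

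## Appendix B. Proof of Theorem 1

The size bound was established in Section 2.2. The error bounds are proved in four steps.

**Step 1: a high-probability event.** Write $\mathbf X=\mathbf Z\Lambda$ and $\mathbf X'=\mathbf Z'\Lambda$, where the rows of $\sqrt n\,\mathbf Z$ and $\sqrt n\,\mathbf Z'$ are independent $\mathcal N_q(0,R)$ vectors, independent of the noise. Put $\Lambda_0=\Lambda\beta$.

For a block $J$, let $V_J\subset\mathbb R^q$ consist of the vectors supported on $\bigcup_{j\in J}\operatorname{supp}\Lambda_j$. Then $\dim V_J\le m_Jd$.

If $\tau_j>0$, write the standardised residual of $x_j$ on the other covariates as $u_j^Tz$. Thus
$$
u_j^TRu_j=1,\qquad \Lambda_l^TRu_j=\tau_j\mathbb 1\{l=j\}\quad(l\ge1). \tag{13}
$$

Let $\mathcal E$ be the event that the following hold for all blocks $J,J'$, all $a\in V_J$ and $a'\in V_{J'}$, and all $j$ with $\tau_j>0$.

- **(E1)** $|a^T(\mathbf Z^T\mathbf Z-R)a'|\le(\pi_J+\pi_{J'})\|a\|_2\|a'\|_2$, and likewise for $\mathbf Z'$.
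- **(E2)** $|a^T(\mathbf Z'^T\mathbf Z'-R)u_j|\le\pi_J\|a\|_2$ and $\|\mathbf Z'u_j\|_2^2\le2$.
- **(E3)** $|a^T\mathbf Z^T\epsilon|\le\pi_J\nu\|a\|_2$.
- **(E4)** $\sigma/2\le\nu\le3\sigma/2$ and $h\le2B\sigma$.

The singular values of an $n\times m$ standard Gaussian matrix with $m\le n$ lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, for a fixed subspace $V$ of dimension at most $m$, with that probability
$$
|a^T(\mathbf Z^T\mathbf Z-R)a'|\le3\theta\,(a^TRa)^{1/2}(a'^TRa')^{1/2}\qquad(a,a'\in V), \tag{14}
$$
provided $\theta=(\sqrt m+u)/\sqrt n\le1$.

For (E1), take $V=V_J+V_{J'}$ and $u^2=16(m_J+m_{J'})\log p$. Then
$$
\theta^2\le17(m_J+m_{J'})(d+\log p)/n\le\rho^2/16,
$$
and (E1) follows since $3\sqrt{17}<18$. Taking $J=J'=\{j\}$ in (14) also gives $\|X_j\|_2^2\le2\Sigma_{jj}$. By (A3), $h\le2B\sigma$.

For (E2), apply (14) to $\mathbf Z'$ with $V=V_J+\operatorname{span}(u_j)$ and $u^2=16(m_J+1)\log p$. Then use $m_J+1\le2m_J$ and $3\sqrt{34}<18$.

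For (E3), note that $\mathbf Z^T\epsilon/\nu\sim\mathcal N_q(0,R/n)$ given $\epsilon$. By Gaussian concentration, its projection on $V_J$ has norm at most $\sqrt{\kappa/n}\,(\sqrt{m_Jd}+4\sqrt{m_J\log p})\le\pi_J$, except with probability $p^{-8m_J}$.

The bounds on $\nu$ follow from the singular value bound with $m=1$ and $u=4\sqrt{\log p}$. Since $\sum_Jp^{-8m_J}\le3p^{-7}$, and (A4) forces $p>10^5$, a union bound gives $\Pr(\mathcal E)\ge1-p^{-6}$. We work on $\mathcal E$ from now on.

**Step 2: a reference certificate.** Define a linear map $\lambda:\mathcal W\to\mathbb R^q$ by
$$
\lambda([I,l])_i=\Lambda_{il}\,\mathbb 1\{\Lambda_{ij}\ne0\text{ for all }j\in I\}.
$$
Then $\lambda(e_l)=\Lambda_l$ and $\lambda(\mathcal W_J)\subset V_J$. Take $r=\epsilon$, $t=\nu^2$ and
$$
M(w,w')=\lambda(w)^T\lambda(w'),\quad F(w,w')=\lambda(w)^T(\mathbf Z^T\mathbf Z-R)\lambda(w'),\quad f(w)=\lambda(w)^T\mathbf Z^T\epsilon .
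$$
The form $M$ is admissible by construction, so (E1) and (E3) give (C1). Here $G_{jl}=\Lambda_j^T\mathbf Z^T\mathbf Z\Lambda_l$ for all $j,l\ge0$, so (C2) follows from $R\succeq\mathbf I$. Condition (C3) holds because $(\mathbf X\beta)^T\epsilon=\mathbf y^T\epsilon-\nu^2$. This tuple is therefore a certificate, and $\hat t\ge\nu^2$.

**Step 3: all near-optimal certificates are accurate.** By (E4), $10\eta h\le\nu/n\le\rho\nu$. Lemma 2 therefore gives $A\le3\Delta+\rho\nu$ for every certificate. By (12),
$$
\Delta^2\le\nu^2-t+2\rho\sqrt t\,(3\Delta+\rho\nu)\le\nu^2-t+18\rho^2t+\tfrac12\Delta^2+\rho^2(t+\nu^2).
$$
Rearranging,
$$
\tfrac12\Delta^2+(1-19\rho^2)t\le(1+\rho^2)\nu^2. \tag{15}
$$
Apply (15) to a maximiser. Since $(1-20\rho^2)(1+\rho^2)\le1-19\rho^2$, we obtain
$$
(1-20\rho^2)\hat t\le\nu^2\le\hat t. \tag{16}
$$
In particular, the reference certificate is near-optimal. Every near-optimal certificate has $t\ge(1-20\rho^2)\nu^2$, so (15) gives $\Delta^2\le80\rho^2\nu^2$. Thus
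$$
\Delta\le9\rho\nu,\qquad A\le28\rho\nu. \tag{17}
$$

**Step 4: the two errors.** For the maximiser, $\|\hat\mu-\mathbf X\beta\|_2=\|\epsilon-\hat r\|_2\le\Delta\le9\rho\nu$.

To see that (4) is feasible, take the reference certificate, the vector $\mathbf X'\beta$ and the form $F'(w,w')=\lambda(w)^T(\mathbf Z'^T\mathbf Z'-R)\lambda(w')$. This form is small by (E1), and (4) follows from $R\preceq\kappa\mathbf I$.

For any solution of (4), evaluate both sides at $(1,-\beta)$. Lemma 2 gives
$$
\|\hat\mu'-\mathbf X'\beta\|_2^2\le\kappa\|v\|_M^2+|F'(v,v)|\le(\kappa+\tfrac14)A^2 .
$$
The theorem follows from (17), (E4) and (2). $\square$

## Appendix C. Proof of Theorem 2

We work on $\mathcal E$. Suppose first that $\tau_j>0$. Combine the reference certificate with
$$
X_j^*=\mathbf Z'u_j/\tau_j,\qquad f'(w)=\lambda(w)^T(\mathbf Z'^T\mathbf Z'-R)u_j/\tau_j,\qquad s=2/\tau_j^2 .
$$
By (13) and (E2), $f'$ is $s$-small and (5) holds. Hence $s_j\le2/\tau_j^2$. By (16), (E4) and (A4), $\hat t\le3\sigma^2$. Since $\sqrt6<5/2$, the second assertion follows.

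The first assertion is trivial when $s_j=\infty$. Otherwise, take the minimiser in Step 3 of the procedure. By (5),
$$
c_j^*-\beta_j=X_j^{*T}\epsilon'+\sum_{l\ge1}\beta_lf'(e_l)-f'(e_0)=X_j^{*T}\epsilon'-f'(v).
$$
Lemma 2, (16) and (17) give $|f'(v)|\le28\rho^2(s_j\hat t)^{1/2}$.

Given $(\mathbf y,\mathbf X,\mathbf X')$, the variable $X_j^{*T}\epsilon'$ is centred normal with variance at most $\sigma^2s_j/n$. Outside an event of probability $2p^{-7}$, we therefore have $|X_j^{*T}\epsilon'|\le4\sigma(s_j\log p/n)^{1/2}$ for all $j$. Finally, $\sigma\le2\nu\le2\hat t^{1/2}$, which gives the stated bound. $\square$

## Appendix D. Proof of Theorem 3

**Step 1: the mixture.** Draw $\mathcal S$ uniformly among the $k$-subsets of $\{1,\dots,p\}$. Let $u\in\mathbb R^{p+1}$ equal $(k+1)^{-1/2}$ on $\mathcal S\cup\{0\}$ and zero elsewhere. Give one unscaled observation $(y,x)$ the covariance matrix $\mathbf I-\alpha uu^T$, where $\alpha=k/(k+1)$.

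The precision matrix is $\mathbf I+kuu^T$. Hence, for $j\in\mathcal S$,
$$
\sigma^2=\frac{k+1}{2k+1},\qquad \beta_j=-\frac k{2k+1},\qquad \tau_j^2\ge\operatorname{var}(x_j\mid y,\ x_l,\ l\ne j)=\sigma^2 ,
$$
and $\beta_j=0$ otherwise. This proves property 2, and (A3) with $B=k$.

Bisect $\mathcal S$ recursively, as evenly as possible. To each split attach a unit vector that is constant on each of the two parts, zero elsewhere, and sums to zero. These Haar vectors, the constant unit vector on $\mathcal S$ and the coordinate vectors outside $\mathcal S$ form an orthonormal eigenbasis of $\Sigma$.

Each coordinate lies in the support of at most $1+\lceil\log_2k\rceil$ of these vectors. Multiplying them by the square roots of their eigenvalues gives the rows of $\Lambda$, with $R=\mathbf I$. This proves property 1.

**Step 2: the low-degree bound.** For one observation, expand in Hermite polynomials the likelihood ratios with respect to $\mathbb Q$ of the components $u$ and $u'$. Their inner product is
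$$
\sum_{i\ge0}\binom{2i}i4^{-i}(\alpha u^Tu')^{2i}=\big(1-\alpha^2(u^Tu')^2\big)^{-1/2},
$$
where the $i$th term comes from degree $2i$ (Bandeira et al., 2020). For $n$ observations this expression is raised to the power $n$. By the Cauchy–Schwarz inequality, the squared ratio of the mean difference to the standard deviation in property 3 is at most
$$
\sum_{1\le i\le k^2/(4n)}\binom{n/2+i-1}i\,\mathbb E(u^Tu')^{2i},
$$
where $u'$ is an independent copy of $u$.

Put $K=1+|\mathcal S\cap\mathcal S'|$, so that $0\le u^Tu'\le K/k$. We have $K^{2i}\le(2i)!\,e^K$. Comparing sampling without and with replacement gives $\mathbb Ee^K\le e(1+2k/p)^k\le e^3$. The binomial coefficient is at most $n^i/i!$, and $(2i)!/i!\le(2i)^i$. Since $2in/k^2\le1/2$ throughout the sum, it is at most
$$
e^3\sum_{1\le i\le k^2/(4n)}\Big(\frac{2in}{k^2}\Big)^i\le e^3\,\frac{2n}{k^2}\sum_{i\ge1}i\,2^{1-i}=\frac{8e^3n}{k^2}\le\frac{169n}{k^2}.\qquad\square
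$$

## Appendix E. Scenario 2 and numerical accuracy

**Scenario 2.** Every connected subgraph has a set of at most $w$ vertices whose removal leaves components of at most half its size. Applying this recursively produces a forest of regions with at most $1+\log_2p$ levels.

For a region $U$, let $H_U$ be the span of $\{x_j:j\in U\}$ in $L^2$. Two regions that are not nested are disjoint and non-adjacent, so their spans are orthogonal. For each $U$, choose an orthonormal basis of the orthogonal complement, within $H_U$, of the spans of its children. This basis has at most $w$ elements. Together these bases give independent standard normal factors that span all the covariates.

The variable $x_j$ is orthogonal to $H_U$ unless $j$ belongs to $U$ or is adjacent to it. This happens for at most $g+1$ regions on each level, which gives the stated bound on $d$.

**Numerical accuracy.** The theorems are stated for exact solutions, but $O(L\log p)$ bits of accuracy suffice. Scale $\mathbf y$ and the $X_j$ to unit norm, so that the entries of a certificate are bounded by a constant. Eliminate the linear equalities and relax each matrix inequality by $\delta\mathbf I$. The relaxed set contains a ball of radius $\delta p^{-CL}$ about the reference certificate. The ellipsoid method therefore finds a point of it with $t\ge\nu^2-\delta$, in time polynomial in the size of the programme and in $\log(1/\delta)$.

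The form $M^\circ([I,l],[I',l'])=2^{-|I\cup I'|}\mathbb 1\{l=l'\}$ is admissible. Its blocks are Gram matrices of monomials of degree at most $L+2$ on the uniform Boolean cube, so its smallest eigenvalue is at least $p^{-CL}$. Adding $\delta p^{CL}M^\circ$ to $M$ and $\delta p^{CL}$ to $t$ restores (C1), and leaves errors of at most $\delta p^{CL}$ in (C2) and (C3).

These two conditions are used only at $v$ and at the $e_l$. On $\mathcal E$ we have $\|\beta\|_1\le4B\nu$ and $\nu\ge(1+4B)^{-1}$ in the present scaling. Taking $\delta=p^{-C'L}$, with $C'$ a sufficiently large constant, therefore changes only the constants in the bounds. Steps 2 and 3 of the procedure are treated in the same way, with a further $O(\log(1/\tau_j))$ bits in Step 3.
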